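\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KM}{\mathbb{K}_{M}}
\newcommand{\Kv}{\mathbb{K}_{v}}
\newcommand{\KMv}{\mathbb{K}_{Mv}}
\newcommand{\nl}{{\backslash\ell}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\G}{\mathsf{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\title{Sharp Conditions for Global Optimality in\\ Graphical Modelling of Uncentered Multi-Axis Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-axis graphical models learn one graph for each axis of a single matrix or tensor. To handle uncentered data, Andrew, Westhead and Cutillo paired a Kronecker-sum precision matrix with an additive mean. Their main theorem states that the likelihood has a unique maximum and that a flip-flop algorithm finds it. We show that this is false without further hypotheses: for matrices the likelihood is always unbounded, and for tensors it can have non-global local maxima.

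We then prove sharp and quantitative replacements. Let $p$ be the number of mean parameters and $n$ the number of samples available to the longest axis. The maximum likelihood estimator exists almost surely if and only if $n>p$. Unless the remaining axes are very short, it is almost surely unique at the same threshold, under any penalty. For well-conditioned Gaussian data with $n\ge Cp$, the unmodified algorithm converges to the global optimum with high probability, gaining a factor $O(p/n)$ per iteration. Below the threshold, and in particular for matrices, a lasso penalty with a diagonal dominance constraint leaves exactly one stationary point with high probability once $n\ge Cs^2\log d$. Here $d$ is the number of data entries, and the true precision matrix satisfies the constraint and averages $s$ nonzero entries per row.
\end{abstract}

\section{Introduction}

A dataset can carry a network along each of its axes. In a table of gene expression, the genes regulate one another and the cells signal to one another. In a video, neighboring frames are related, and so are neighboring rows and columns of pixels. In neither case is there an axis whose elements can safely be treated as independent replicates.

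For Gaussian data, conditional dependencies correspond to the nonzero entries of the precision matrix $\Omega$. The Kronecker sum model \citep{kalaitzis,greenewald} builds $\Omega$ from one small matrix $\Psi_\ell$ per axis, so that all the graphs can be learned from a single observation. Its usual solvers, such as TeraLasso \citep{greenewald} and GmGM \citep{gmgm}, take the mean to be zero. \citet{source} showed that this can ruin the estimated graphs, and proposed to give the mean one vector per axis too:
\[
x\sim\mathcal N(\omega,\Omega^{-1}),\qquad
\Omega=\bigoplus_\ell\Psi_\ell=\sum_\ell I\otimes\Psi_\ell\otimes I,\qquad
\omega=\sum_\ell \mathbf 1\otimes m_\ell\otimes\mathbf 1 .
\]
They fit this model by alternating between $\omega$ and $\Omega$. Their Theorem 1 states that the likelihood has a unique maximum and that the alternation converges to it. The accompanying argument allows any convex penalty on $\Omega$ and asserts that there are no other local optima.

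More is known about Kronecker \emph{products}. Additive means were used there by \citet{allen}, and \citet{hornstein} obtained rates for a fixed number of alternations between mean and covariance. For centered data there are exact existence thresholds \citep{dkh,dmw} and finite-sample guarantees \citep{franks,hecheng}. That theory rests on geodesic convexity, which is not available for our model. Classical examples also urge caution: a constrained mean fitted together with a covariance can produce several modes, as in seemingly unrelated regressions \citep{dr} and the Behrens--Fisher problem \citep{drton}.

\subsection{Our Contributions}

Write $p$ for the number of free parameters in the mean, and $n$ for the product of all axis lengths except the largest.

\begin{problem}\label{prob:exist}
For which shapes of dataset does the noncentral Kronecker sum likelihood have a unique global maximum?
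\end{problem}

The threshold for almost sure existence is exactly $n>p$. Matrices never meet it, so the theorem of \citet{source} cannot hold as stated. Under a mild condition on the short axes, the same threshold gives almost sure uniqueness, even for nonconvex penalties (Theorem~\ref{thm:threshold}).

\begin{problem}\label{prob:find}
When does the flip-flop algorithm find the global maximum, and how quickly?
\end{problem}

It can fail even above the threshold (Proposition~\ref{prop:modes}). We give a test, computable after one iteration and valid for every convex penalty, which certifies geometric convergence to the unique global optimum (Theorem~\ref{thm:certificate}). Without a penalty, data drawn from the model satisfy that theorem with high probability once $n\ge Cp$ (Theorem~\ref{thm:gaussian}). By the answer to Problem~\ref{prob:exist}, only the constant in this condition can be improved.

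\begin{problem}\label{prob:below}
Can unimodality be recovered below the threshold, in particular for matrices?
\end{problem}

The usual lasso penalty does not suffice. We show that it does once the precision matrix is constrained to be diagonally dominant, provided that the truth is sparse and satisfies the constraint. There is then a single stationary point with high probability, and the algorithm reaches it geometrically from any start, even if one axis is exponentially longer than the rest (Theorem~\ref{thm:sparse}).

\subsection{Notation}

The dataset has $K\ge2$ axes, of lengths $d_1\ge\dots\ge d_K\ge2$, and $x\in\R^d$ is its vectorization. We put
\[
d=\prod_\ell d_\ell,\qquad n_\ell=d/d_\ell,\qquad n=n_1,\qquad p=1+\sum_\ell(d_\ell-1).
\]
Since $d_1<p\le Kd_1$, we have $p/d\le K/n$. Following \citet{source}, $\KM$ is the space of Kronecker sums of symmetric matrices, $\Kv$ is the $p$-dimensional space of additive means, and $\KMv=\{Ah:A\in\KM,\ h\in\Kv\}$. A subscript $\nl$ refers to all axes except $\ell$, so that $\Omega=\Psi_\ell\oplus\Psi_\nl$ after reordering.

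Let $P$ be the orthogonal projector onto $\Kv$. Let $P_\ell$ be the analogous $n_\ell\times n_\ell$ projector for the axes other than $\ell$; its rank is $p-d_\ell+1$. The vectors $u$, $u_\ell$ and $u_\nl$ are the all-ones vectors of lengths $d$, $d_\ell$ and $n_\ell$, scaled to unit norm. We write $z_{(\ell)}$ for the $d_\ell\times n_\ell$ matricization of $z\in\R^d$. For each $\ell$, the elements $h\in\Kv$ are exactly those of the form
\begin{equation}\label{eq:parts}
h_{(\ell)}=\mu_\ell u_\nl^T+u_\ell\nu_\ell^T,\qquad P_\ell\nu_\ell=\nu_\ell,\quad \nu_\ell\perp u_\nl ,
\end{equation}
and $\|h\|^2=\|\mu_\ell\|^2+\|\nu_\ell\|^2$. For $H=\bigoplus_\ell H_\ell$ we have
\begin{equation}\label{eq:bilinear}
z^THz'=\sum_\ell\tr\big[z_{(\ell)}^TH_\ell z'_{(\ell)}\big].
\end{equation}
Unmarked norms are Euclidean or operator norms. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_{1,od}$ is the sum of the absolute off-diagonal entries. ``Almost every'' refers to Lebesgue measure, so it means probability one under every distribution in the model.

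\section{Estimation Method}

A \emph{penalty} is a lower semicontinuous function $\rho:\KM\to[0,\infty]$ that is finite at some positive definite matrix. Infinite values encode constraints. The TeraLasso penalty is $\sum_\ell\lambda_\ell\|\Psi_\ell\|_{1,od}$. The objective is
\[
F(\omega,\Omega)=-\log|\Omega|+(x-\omega)^T\Omega(x-\omega)+\rho(\Omega),\qquad \omega\in\Kv,\quad 0\prec\Omega\in\KM .
\]
We define a mean step and, for convex $\rho$, a graph step:
\[
\M(\Omega)=\argmin_{\omega\in\Kv}\,(x-\omega)^T\Omega(x-\omega),\qquad \G(\omega)=\argmin_\Omega F(\omega,\Omega).
\]
The first is characterized by $\Omega(x-\M(\Omega))\perp\Kv$. The second is unique whenever it exists, by strict convexity. With its inner loops run to convergence, Algorithm 1 of \citet{source} is
\begin{equation}\label{eq:alg}
\omega^{(0)}=Px,\qquad \Omega^{(t)}=\G(\omega^{(t-1)}),\qquad \omega^{(t)}=\M(\Omega^{(t)}).
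\end{equation}
We call $(\omega,\Omega)$ \emph{stationary} if $\Omega=\G(\omega)$ and $\omega=\M(\Omega)$. For convex $\rho$, every local minimum is stationary.

Our analysis of \eqref{eq:alg} uses two lemmas, proved in the appendix. The first says that the mean and the precision interact only through the two-way margins $y_{(\ell)}P_\ell$ of the centered data. For well-conditioned noise these have norm of order $\sqrt p$, whereas $y$ itself has norm of order $\sqrt d$.

\begin{lemma}\label{lem:coupling}
Let $y=x-Px$ and $\beta\ge\max_\ell\|y_{(\ell)}P_\ell\|$. Let $H,\Omega\in\KM$ with $\Omega\succ0$.
\begin{enumerate}
\item[(a)] $\|H\|^2\le (p/d)\|H\|_F^2$.
\item[(b)] $|y^THh|\le\beta\|H\|\|h\|$ for all $h\in\Kv$.
\item[(c)] The vector $h=\M(\Omega)-Px$ satisfies $h^T\Omega h\le\beta^2\|\Omega\|$. Moreover, $F(\omega,\Omega)\ge F(Px,\Omega)-\beta^2\|\Omega\|$ for all $\omega\in\Kv$.
\end{enumerate}
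\end{lemma}

An inequality of type (a) already appears in \citet{greenewald}. Part (c) does not involve the smallest eigenvalue of $\Omega$, and this is what lets us control the entire parameter space. The second lemma bounds the sensitivity of each step.

\begin{lemma}\label{lem:steps}
Let $\rho$ be convex and $aI\preceq\Omega,\Omega'\preceq bI$ with $a>0$. Put $H=\Omega'-\Omega$ and $g=\omega'-\omega$.
\begin{enumerate}
\item[(a)] If $\omega=\M(\Omega)$ and $\omega'=\M(\Omega')$, then $a\|g\|^2\le g^TH(x-\omega)$.
\item[(b)] If $\Omega=\G(\omega)$ and $\Omega'=\G(\omega')$, then $b^{-2}\|H\|_F^2\le g^TH(x-\omega)+g^TH(x-\omega')$.
\end{enumerate}
\end{lemma}

\section{Global Optimality}

We first locate the gap in the earlier argument. \citet{source} place $\Omega$ and $-\Omega\omega$ in two blocks of a larger matrix. They constrain the blocks separately to $\KM$ and $\KMv$, and treat the result as a convex program. The model, however, requires the second block to lie in $\Omega\Kv$ for the \emph{same} $\Omega$ that occupies the first block, and this constraint is not linear. Nor is $\KMv$ a linear space in general. The following theorem describes what happens instead.

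\begin{theorem}\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item[(a)] If $n\le p$ and $\rho=0$, then $\inf F=-\infty$ for almost every $x$. If $K=2$, this holds for every $x$, and also with the TeraLasso penalty.
\item[(b)] If $n>p$ and $\rho$ is any penalty, then $F$ attains its minimum for almost every $x$.
\item[(c)] If in addition $d_3\cdots d_K\ge10K$, then the minimizer is unique for almost every $x$.
\end{enumerate}
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:threshold}; we outline it here.
\end{proof}

The likelihood diverges when the mean can cancel a linear combination of the slices along some axis, and counting dimensions gives (a) and (b). For (c), we differentiate the optimal value with respect to the data, an approach to almost sure uniqueness that was developed in general by \citet{cox}. It shows that all minimizers share the same vector $\Omega(x-\omega)$. The work lies in proving that this vector determines both parameters, right down to $n=p+1$. We do so by comparing the rank of a Kronecker sum with the number of parameters needed to describe it.

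For three axes, $n>p$ reads $d_1\le(d_2-1)(d_3-1)$, and the condition in (c) reads $d_3\ge30$. For $K\ge9$ that condition is automatic. A unique global minimum does not, however, make the problem unimodal.

\begin{proposition}\label{prop:modes}
Let $\rho=0$ and $N\ge30$. There is an $N\times N\times N$ dataset for which $F$ has at least two global minimizers, while the objective values of \eqref{eq:alg} stay bounded away from the minimum. For almost every dataset in a neighborhood of it, $F$ has a local minimum that is not global.
\end{proposition}
\begin{proof}
The construction is in Appendix~\ref{app:modes}.
\end{proof}

So a guarantee for the algorithm has to depend on the data. Ours needs a single number.

\begin{theorem}\label{thm:certificate}
Let $\rho$ be any convex penalty. Suppose that, for some $\omega_0\in\Kv$, the fit $\Omega_0=\G(\omega_0)$ exists and has its spectrum in $[a,b]$, where $a>0$. With $y=x-Px$, put
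\[
\beta=\max\Big\{\|\omega_0-Px\|,\ \max_\ell\|y_{(\ell)}P_\ell\|\Big\},\qquad \eta=\frac{p\,\beta^2b^3}{d\,a^2}.
\]
If $\eta\le1/100$, then $F$ has a unique global minimizer $(\hat\omega,\hat\Omega)$. The iterates \eqref{eq:alg} are well defined, and for $t\ge1$,
\[
\|\omega^{(t)}-\hat\omega\|\le(28\eta)^t\|\omega^{(0)}-\hat\omega\|,\qquad \|\Omega^{(t)}-\hat\Omega\|\le(28\eta)^ta .
\]
Furthermore, $\|\hat\Omega-\Omega_0\|\le28\eta a$.
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:certificate}; we outline it here.
\end{proof}

Moving $\Omega$ a fixed distance from $\Omega_0$ in operator norm costs order $d/p$, by Lemma~\ref{lem:coupling}(a). Refitting the mean wins back only order $\beta^2$, by Lemma~\ref{lem:coupling}(c). Hence every competitive point has $\Omega$ near $\Omega_0$, and there the iteration is a contraction by Lemma~\ref{lem:steps}.

There are two natural choices of $\omega_0$. If $\omega_0=Px$, then $\Omega_0$ is the first iterate, and $\eta$ can be computed from the data with no distributional assumption. If $\omega_0$ is the true mean, then $\Omega_0$ is what the zero-mean solver would return on perfectly centered data. The theorem then transfers operator norm guarantees for that solver to the noncentral estimator.

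\section{Results}

We now turn to data drawn from the model, $x\sim\mathcal N(\omega^*,(\Omega^*)^{-1})$ with $\omega^*\in\Kv$ and $\Omega^*\in\KM$. Nothing is assumed about the size of $\omega^*$. Our first result concerns the plain likelihood, with no penalty, constraint or sparsity.

\begin{theorem}\label{thm:gaussian}
For all $K$ and $\kappa$ there is a constant $C$ with the following property. Let $\rho=0$, let $\Omega^*$ have condition number at most $\kappa$, and let $n\ge2Cp$. With probability at least $1-4Ke^{-p}$, the likelihood has a unique global maximizer $(\hat\omega,\hat\Omega)$, the iterates \eqref{eq:alg} satisfy
\[
\|\omega^{(t)}-\hat\omega\|\le\Big(\frac{Cp}{n}\Big)^t\|\omega^{(0)}-\hat\omega\|,\qquad
\|\Omega^{(t)}-\hat\Omega\|\le\Big(\frac{Cp}{n}\Big)^t\|\Omega^*\|\qquad(t\ge1),
\]
and $\|\hat\Omega-\Omega^*\|\le C\sqrt{p/n}\,\|\Omega^*\|$.
\end{theorem}
\begin{proof}
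We verify the hypothesis of Theorem~\ref{thm:certificate} in Appendix~\ref{app:gaussian}.
\end{proof}

No maximizer exists when $n\le p$, so this settles Problem~\ref{prob:find} for such data up to the value of $C$. For an $N\times N\times N$ tensor, each iteration gains a factor $O(1/N)$.

For Problem~\ref{prob:below} the objective must change, by Theorem~\ref{thm:threshold}(a). Let $\mathcal C$ be the compact convex set of those $\Omega\in\KM$ whose Gershgorin intervals lie in $[1,\kappa]$:
\[
1\le\Omega_{ii}-\sum_{j\ne i}|\Omega_{ij}|,\qquad \Omega_{ii}+\sum_{j\ne i}|\Omega_{ij}|\le\kappa\qquad\text{for all }i .
\]
Any other positive lower limit reduces to this one by rescaling the data. Let $\rho(\Omega)=\lambda\|\Omega\|_{1,od}$ on $\mathcal C$, and $\rho=\infty$ elsewhere. On $\mathcal C$ this is the TeraLasso penalty with $\lambda_\ell=\lambda n_\ell$, and the graph step is still a convex program.

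\begin{theorem}\label{thm:sparse}
For all $K\ge2$ and $\kappa\ge1$ there is a constant $C$ with the following property. Let $\rho$ be as above, let $\Omega^*\in\mathcal C$ have at most $sd$ nonzero entries, and suppose that
\[
\theta:=\frac{\log d}{n\lambda^2}+s\lambda\le\frac1{2C}.
\]
With probability at least $1-C/d$, the function $F$ has exactly one stationary point $(\hat\omega,\hat\Omega)$, which is its global minimizer, and the iterates \eqref{eq:alg} converge to it from every initial $\omega^{(0)}\in\Kv$. On the same event,
\[
\|\Omega^{(t)}-\hat\Omega\|_F\le(C\theta)^{t-2}\|\Omega^{(2)}-\hat\Omega\|_F\quad(t\ge2),\qquad
\|\hat\Omega-\Omega^*\|_F^2\le Csd\lambda^2 .
\]
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:sparse}; we outline it here.
\end{proof}

For a matrix, $\beta^2$ is typically at least of order $d/p$, so the previous argument gives nothing. We show instead that a \emph{sparse} change in the precision matrix interacts only weakly with the mean, and that all iterates from the second onward are sparse.

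Taking $\lambda$ to be a large constant times $\sqrt{\log d/n}$, the hypothesis becomes $n\ge C's^2\log d$. The squared error is then of order $sd\log d/n$, the order obtained by \citet{greenewald} when the mean is known. No irrepresentability condition or bound on the maximum degree is needed.

\section{Conclusion}

The noncentral Kronecker sum likelihood is not unimodal, and for matrices it has no maximum. Above the exact threshold $n>p$ a maximum exists almost surely. A constant factor further on, the original algorithm finds it geometrically fast with high probability. Below the threshold, sparsity and diagonal dominance restore a landscape with one stationary point.

Some cases remain open. We have not proved almost sure uniqueness at the exact threshold when $d_3\cdots d_K<10K$. We do not know whether bounds on the eigenvalues could replace diagonal dominance in Theorem~\ref{thm:sparse}. We have also not treated the low-rank pseudodeterminant objective that \citet{source} consider alongside the penalized one.

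\begin{thebibliography}{99}
\bibitem[Allen and Tibshirani(2010)]{allen} G. I. Allen and R. Tibshirani. Transposable regularized covariance models with an application to missing data imputation. \emph{Ann. Appl. Stat.} 4, 2010.
\bibitem[Anderson(1955)]{anderson} T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 1955.
\bibitem[Andrew et al.(2024a)]{gmgm} B. Andrew, D. R. Westhead and L. Cutillo. GmGM: a fast multi-axis Gaussian graphical model. \emph{AISTATS}, 2024.
\bibitem[Andrew et al.(2024b)]{source} B. Andrew, D. R. Westhead and L. Cutillo. Graphical modelling without independence assumptions for uncentered data. arXiv:2408.02393, 2024.
\bibitem[Belloni and Chernozhukov(2013)]{bc} A. Belloni and V. Chernozhukov. Least squares after model selection in high-dimensional sparse models. \emph{Bernoulli} 19, 2013.
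\bibitem[Bochnak et al.(1998)]{bcr} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem[Cox(2020)]{cox} G. Cox. Almost sure uniqueness of a global minimum without convexity. \emph{Ann. Statist.} 48, 2020.
\bibitem[Davidson and Szarek(2001)]{ds} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[Derksen et al.(2022)]{dmw} H. Derksen, V. Makam and M. Walter. Maximum likelihood estimation for tensor normal models via castling transforms. \emph{Forum Math. Sigma} 10, 2022.
\bibitem[Drton(2007)]{drton} M. Drton. Multiple solutions to the likelihood equations in the Behrens--Fisher problem. arXiv:0705.4516, 2007.
\bibitem[Drton et al.(2021)]{dkh} M. Drton, S. Kuriki and P. Hoff. Existence and uniqueness of the Kronecker covariance MLE. \emph{Ann. Statist.} 49, 2021.
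\bibitem[Drton and Richardson(2004)]{dr} M. Drton and T. S. Richardson. Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. \emph{Biometrika} 91, 2004.
\bibitem[Franks et al.(2021)]{franks} C. Franks, R. Oliveira, A. Ramachandran and M. Walter. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583, 2021.
\bibitem[Greenewald et al.(2019)]{greenewald} K. Greenewald, S. Zhou and A. Hero. Tensor graphical lasso (TeraLasso). \emph{J. R. Stat. Soc. B} 81, 2019.
\bibitem[He and Cheng(2026)]{hecheng} H. He and G. Cheng. Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488, 2026.
\bibitem[Hornstein et al.(2019)]{hornstein} M. Hornstein, R. Fan, K. Shedden and S. Zhou. Joint mean and covariance estimation with unreplicated matrix-variate data. \emph{J. Amer. Statist. Assoc.} 114, 2019.
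\bibitem[Kalaitzis et al.(2013)]{kalaitzis} A. Kalaitzis, J. Lafferty, N. D. Lawrence and S. Zhou. The bigraphical lasso. \emph{ICML}, 2013.
\bibitem[Laurent and Massart(2000)]{lm} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 2000.
\bibitem[Rothman et al.(2008)]{rothman} A. J. Rothman, P. J. Bickel, E. Levina and J. Zhu. Sparse permutation invariant covariance estimation. \emph{Electron. J. Stat.} 2, 2008.
\bibitem[Varah(1975)]{varah} J. M. Varah. A lower bound for the smallest singular value of a matrix. \emph{Linear Algebra Appl.} 11, 1975.
\end{thebibliography}

\appendix

\section{Deferred Proofs}

The eigenvalues of a Kronecker sum are the sums of one eigenvalue from each factor. Multiples of the identity can be moved between the factors, and we use two normalizations. A positive definite $\Omega$ can be given positive definite factors, and then $\sum_\ell\|\Psi_\ell\|=\|\Omega\|$. Any $H\in\KM$ can be given factors of which all but one are traceless. Its $K$ summands are then orthogonal, so that
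\begin{equation}\label{eq:factors}
\sum_\ell n_\ell\|H_\ell\|_F^2=\|H\|_F^2,\qquad \sum_\ell\sqrt{n_\ell}\,\|H_\ell\|_F\le\sqrt K\,\|H\|_F .
\end{equation}

\subsection{Proofs of the Two Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
(a) The eigenvalues of $H$, arranged as a tensor, form a vector $z\in\Kv$ with $\|z\|=\|H\|_F$. By symmetry, every diagonal entry of $P$ equals $p/d$. Hence $z_i^2=(e_i^TPz)^2\le(p/d)\|z\|^2$.

(b) Write $h$ as in \eqref{eq:parts}. Since $y\perp\Kv$, we have $y_{(\ell)}u_\nl=0$ and $u_\ell^Ty_{(\ell)}\nu_\ell=0$. By \eqref{eq:bilinear}, for any scalars $c_\ell$,
\begin{equation}\label{eq:cross}
y^THh=\sum_\ell u_\ell^T(H_\ell-c_\ell I)\,y_{(\ell)}P_\ell\,\nu_\ell .
\end{equation}
Take $c_\ell$ to be the midpoint of the spectrum of $H_\ell$. Then $\sum_\ell\|H_\ell-c_\ell I\|=\frac12(\lambda_{\max}(H)-\lambda_{\min}(H))\le\|H\|$, which proves (b).

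(c) Choose positive definite factors and put $\alpha_\ell=u_\ell^T\Psi_\ell u_\ell$. Then $\|\Psi_\ell u_\ell\|^2\le\|\Psi_\ell\|\alpha_\ell$, and $h^T\Omega h=\sum_\ell(\mu_\ell^T\Psi_\ell\mu_\ell+\alpha_\ell\|\nu_\ell\|^2)$. Using \eqref{eq:cross} with $c_\ell=0$, followed by Cauchy--Schwarz,
\[
|y^T\Omega h|\le\beta\sum_\ell\|\Psi_\ell\|^{1/2}\alpha_\ell^{1/2}\|\nu_\ell\|\le\beta\|\Omega\|^{1/2}(h^T\Omega h)^{1/2}.
\]
The normal equations give $y^T\Omega h=h^T\Omega h$, so $h^T\Omega h\le\beta^2\|\Omega\|$. They also show that the minimum of $(x-\omega)^T\Omega(x-\omega)$ is $y^T\Omega y-h^T\Omega h$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steps}]
Put $r=x-\omega$ and $r'=x-\omega'$, so that $g=r-r'$. In (a), the normal equations give $g^T\Omega r=g^T\Omega'r'=0$, whence $g^T\Omega'g=g^THr$.

For (b), first-order optimality of $\Omega=\G(\omega)$ says that every positive definite $\Omega'\in\KM$ satisfies
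\begin{equation}\label{eq:foc}
\tr\big[(rr^T-\Omega^{-1})(\Omega'-\Omega)\big]+\rho(\Omega')-\rho(\Omega)\ge0 .
\end{equation}
Adding the same inequality with the two points exchanged, we find that $g^TH(r+r')=r^THr-r'^THr'$ is at least
\begin{equation}\label{eq:monotone}
\tr\big[(\Omega^{-1}-\Omega'^{-1})H\big]=\tr\big[\Omega^{-1}H\Omega'^{-1}H\big]\ge b^{-2}\|H\|_F^2 .
\end{equation}
This is the claim.
\end{proof}

\subsection{Proof of the Existence and Uniqueness Threshold}\label{app:threshold}

We prove the three parts of Theorem~\ref{thm:threshold} in order.

\paragraph{Nonexistence.} Let $n\le p$. The rows of $B=x_{(1)}(I-P_1)$ lie in the range of $I-P_1$, which has dimension $n-p+d_1-1\le d_1-1$. For almost every $x$, the vectors $B^Tv'$ with $v'\perp u_1$ fill this range. There is then a vector $v$ with $v^Tu_1=1$ and $v^TB=0$. Define $\omega$ by $\omega_{(1)}=u_1v^Tx_{(1)}$. It lies in $\Kv$ because $v^TB=0$, and $v^T(x-\omega)_{(1)}=0$. With $\Omega_t=(I+tvv^T)\otimes I$,
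\[
F(\omega,\Omega_t)=\|x-\omega\|^2-n\log(1+t\|v\|^2)\longrightarrow-\infty\qquad(t\to\infty).
\]
If $K=2$, then $P_1=I$, and we may take $v=\sqrt{d_1}\,e_1$ for every $x$. Now $\Omega_t$ is diagonal, so its TeraLasso penalty is zero.

\paragraph{Existence.} Let $n>p$, so that $\rank(I-P_\ell)\ge d_\ell$ for all $\ell$. Let $\mathcal U$ be the set of $x$ for which every $x_{(\ell)}(I-P_\ell)$ has full row rank. It is open, and its complement is null. By \eqref{eq:parts}, subtracting a mean does not change these matrices. So for $x\in\mathcal U$ there is $c>0$ such that every residual $r=x-\omega$ has $r_{(\ell)}r_{(\ell)}^T\succeq cn_\ell I$. Using positive definite factors in \eqref{eq:bilinear},
\[
F(\omega,\Omega)\ge-\log|\Omega|+c\tr\Omega .
\]
On a sublevel set of $F$, the eigenvalues of $\Omega$ are therefore bounded away from $0$ and $\infty$, and then $\omega$ is bounded as well. Lower semicontinuity gives a minimizer.

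These bounds are locally uniform in $x$. Locally, then, the optimal value $V(x)$ is a minimum of uniformly Lipschitz functions of $x$. Thus $V$ is locally Lipschitz on $\mathcal U$. The same holds if $\omega$ is restricted to a nonempty closed subset of $\Kv$.

\paragraph{Uniqueness.} Note that $n>p$ forces $K\ge3$. By Rademacher's theorem, $V$ is differentiable at almost every $x\in\mathcal U$. Let $(\omega,\Omega)$ be a minimizer at such a point. As a function of the data, $F(\omega,\Omega)-V$ is nonnegative and vanishes at $x$, so $\nabla V(x)=2\Omega(x-\omega)$. If $(\omega',\Omega')$ is also a minimizer and $H=\Omega'-\Omega$, it follows that
\[
H(x-\omega)=\Omega'(\omega'-\omega)\in\KMv .
\]
If $H=0$, then $\omega'=\omega$. It therefore suffices to prove the following.

\begin{lemma}\label{lem:generic}
Let $n>p$ and $d_3\cdots d_K\ge10K$. For almost every $x$, there are no $H\in\KM\setminus\{0\}$ and $\omega\in\Kv$ with $H(x-\omega)\in\KMv$.
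\end{lemma}

\begin{proof}
Expand a product $Ah\in\KMv$, and split each tensor factor into its components along and orthogonal to $u_\ell$. This shows that every $z\in\KMv$ has the form
\begin{equation}\label{eq:kmv}
z=h'+\sum_{k\ne\ell}[w_k,m_\ell],\qquad h'\in\Kv,\quad w_k\perp u_k,\quad m_\ell\perp u_\ell .
\end{equation}
Here $[w_k,m_\ell]$ is the product tensor with $w_k$ on axis $k$, $m_\ell$ on axis $\ell$, and $u_j$ on every other axis $j$. The vector $w_k$ is the projection of $A_ku_k$ onto $u_k^\perp$. In particular, $\KMv$ is a semialgebraic set of dimension at most $3p$.

\emph{Case 1: $H_2,\dots,H_K$ are multiples of the identity.} We may write $H=H_1\otimes I$ and assume $x\in\mathcal U$. By \eqref{eq:kmv}, all columns of $z_{(1)}(I-P_1)$ are multiples of $u_1$ when $z\in\KMv$. For $z=H(x-\omega)$ this matrix is $H_1x_{(1)}(I-P_1)$. Full row rank and the symmetry of $H_1$ now force $H_1=cu_1u_1^T$.

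If $K=3$, contract $z$ with $u_1$ and project onto $u_2^\perp\otimes u_3^\perp$. By \eqref{eq:kmv}, the resulting matrix has rank at most two. It also equals $c$ times the matrix obtained in the same way from $x$, which almost everywhere has rank $d_3-1>2$. So $c=0$. If $K\ge4$, fix a nonzero product tensor $\xi$ whose $j$th factor is orthogonal to $u_j$ for $j=2,3,4$ and equals $u_j$ otherwise. Then $0=\xi^Tz=c\,\xi^Tx$, so again $c=0$ for almost every $x$.

\emph{Case 2: some $H_\ell$ with $\ell\ge2$ is not a multiple of the identity.} There are finitely many patterns of eigenvalue multiplicities, so we fix one. Say that $H_\ell$ has $J_\ell$ distinct eigenvalues with multiplicities $k_{\ell j}$, and let $\mathcal H$ be the set of all $H$ with this pattern. Put
\[
\gamma_\ell=1-\sum_j(k_{\ell j}/d_\ell)^2,\qquad \gamma=\max_{\ell\ge2}\gamma_\ell .
\]
The number $d_\ell^2\gamma_\ell=\sum_jk_{\ell j}(d_\ell-k_{\ell j})$ is at least $(J_\ell-1)d_\ell$. If $J_\ell\ge2$, it is also at least $2(d_\ell-1)$, so that $\gamma_\ell\ge2/(d_\ell+2)$. Therefore
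\[
J_\ell-1\le d_\ell\gamma_\ell,\qquad \gamma\ge2/(d_2+2).
\]
The eigenspaces of $H_\ell$ range over a flag manifold of dimension $\frac12d_\ell^2\gamma_\ell$. We add the eigenvalues and subtract the $K-1$ redundant shifts, obtaining
\begin{equation}\label{eq:dimH}
\dim\mathcal H\le1+\sum_\ell\big(\tfrac12d_\ell^2\gamma_\ell+J_\ell-1\big)\le1+\tfrac12\sum_\ell\gamma_\ell d_\ell(d_\ell+2).
\end{equation}

Next, let $\xi_1,\dots,\xi_K$ be independent, with $\xi_\ell$ uniform on the $d_\ell$ eigenvalues of $H_\ell$ counted with multiplicity. The nullity of $H$ is $d\,\mathbb P[\sum_\ell\xi_\ell=0]$. For any $\ell\ge2$ and any $c$,
\[
\mathbb P[\xi_1+\xi_\ell=c]=\sum_\tau\mathbb P[\xi_1=\tau]\,\mathbb P[\xi_\ell=c-\tau]\le\tfrac12(1-\gamma_1)+\tfrac12(1-\gamma_\ell).
\]
Conditioning on the other variables gives $\rank H\ge R:=\frac d2(\gamma_1+\gamma)$.

Since $n>p>d_1$, we have $d\ge d_1(d_1+2)$. So the $\gamma_1$ term of $R$ covers the $\ell=1$ term of \eqref{eq:dimH}. Also $d/(d_2+2)\ge\frac12d_1d_3\cdots d_K\ge5Kd_1$. Hence
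\[
R-\dim\mathcal H\ge\frac{\gamma(d_2+2)}2\Big(\frac d{d_2+2}-\sum_{\ell\ge2}d_\ell\Big)-1\ge(4K+1)d_1-1>4p .
\]

Finally, consider the semialgebraic set of tuples $(H,\omega,z,x)\in\mathcal H\times\Kv\times\KMv\times\R^d$ with $H(x-\omega)=z$. Its fibers over $(H,\omega,z)$ have dimension at most $d-R$. Its dimension is thus at most $\dim\mathcal H+p+3p+d-R<d$. Projection does not increase semialgebraic dimension \citep[Section 2.8]{bcr}, so the $x$ that occur form a null set.
\end{proof}

\subsection{Construction of a Multimodal Likelihood}\label{app:modes}

We prove Proposition~\ref{prop:modes}. In this subsection only, $u$ denotes the unit all-ones vector of $\R^N$. Choose an orthonormal basis for the third axis whose last vector is $u$, and describe a tensor by its $N$ matrix slices in that basis. A mean $\omega$ has slices $\tau_juu^T$ for $j<N$, with arbitrary coefficients $\tau_j$, and its last slice has the form $\mu u^T+u\nu^T$. We will make the hyperplane $\tau_1=0$ a barrier between two minima.

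Fix a unit vector $e\perp u$, and let $Q$ be the projector onto $\{e,u\}^\perp$. Choose skew-symmetric matrices $Z_1,\dots,Z_N$ with $Z_je=0$ such that:
\begin{enumerate}
\item[(i)] the matrices $QZ_jQ$ are linearly independent;
\item[(ii)] no nonzero $\xi\perp e$ has $\xi^TZ_jQ=0$ for all $2\le j\le N-1$.
\end{enumerate}
Both conditions are Zariski open, so it is enough to meet them separately. For (i), note that $\binom{N-2}2\ge N$. For (ii), take an orthonormal basis $f_1,\dots,f_{N-2}$ of the range of $Q$, and use $uf_1^T-f_1u^T$ together with $f_1f_j^T-f_jf_1^T$ for $2\le j\le N-2$.

For small $\delta>0$, put $v=\sqrt{1-\delta^2}\,e+\delta u$ and $\Pi=I-vv^T$. Our dataset $x$ has the skew-symmetric slices
\[
X_1=\Pi Z_1\Pi+\delta(vu^T-uv^T),\qquad X_j=\Pi Z_j\Pi\quad(j\ge2).
\]
Below, $c$ and $C$ are positive constants independent of $\delta$. We have $X_j\to Z_j$ as $\delta\to0$, and $v^TX_j=0$ for $j\ge2$. So for small $\delta$, the Gram matrix of the $QX_jQ$ is at least $cI$, and
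\begin{equation}\label{eq:slices}
\sum_{j=2}^{N-1}X_jQX_j^T\succeq c\,\Pi,\qquad v^TX_1=\delta u^T-\delta^2v^T .
\end{equation}
The first fact gives $x_{(3)}(I-P_3)$ full row rank. A left null vector of $x_{(1)}(I-P_1)$ annihilates $X_j(I-uu^T)$ for all $j<N$. By \eqref{eq:slices} it is a multiple of $v$, and it vanishes because $v^TX_1(I-uu^T)\neq0$. The second axis is the same by skew-symmetry. Thus $x\in\mathcal U$.

\paragraph{On the hyperplane.} Let $\tau_1=0$, and let $r=x-\omega$ have slices $R_j$. Then $R_1=X_1$, $R_jQ=X_jQ$ for $j<N$, and $QR_jQ=QX_jQ$ for all $j$. For $\xi=\alpha v+\xi'$ with $\xi'\perp v$, the identity in \eqref{eq:slices} gives $|\alpha|\delta/2\le\|X_1^T\xi\|+C\|\xi'\|$. The inequality in \eqref{eq:slices} gives $\|\xi'\|\le C\|r_{(1)}^T\xi\|$. Together they yield
\[
r_{(1)}r_{(1)}^T\succeq cD,\qquad D=\Pi+\delta^2vv^T .
\]
Likewise $r_{(2)}r_{(2)}^T\succeq cD$, and $r_{(3)}r_{(3)}^T\succeq cI$. Using positive definite factors and $\tr D\le N$, we get $r^T\Omega r\ge c\tr[\Omega(D\otimes D\otimes I)]$. Minimizing over all positive definite matrices,
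\[
F(\omega,\Omega)\ge\log|D\otimes D\otimes I|-C=4N^2\log\delta-C .
\]

\paragraph{Off the hyperplane.} Let $\omega$ have first slice $uu^T$ and all other slices zero. Then $v^TR_1=-\delta^2v^T$ and $\|R_1v\|\le3\delta$, while $v^TR_j=0$ and $R_jv=0$ for $j\ge2$. Take $\Omega=(I+\delta^{-4}vv^T)\oplus\delta^{-2}vv^T\oplus0$, so that $r^T\Omega r\le C$. This matrix has $N^2$ eigenvalues above $\delta^{-4}$ and a further $N(N-1)$ above $\delta^{-2}$, and the rest equal one. Hence
\[
F(\omega,\Omega)\le\big(4N^2+2N(N-1)\big)\log\delta+C .
\]
We fix $\delta$ so small that this is below the lower bound on the hyperplane.

\paragraph{Symmetry.} Let $\sigma$ replace each slice by its negative transpose. This orthogonal map fixes $x$, preserves $\Kv$, and negates $\tau_1$. Conjugation by $\sigma$ swaps the first two factors of a Kronecker sum. So $(\omega,\Omega)\mapsto(\sigma\omega,\sigma\Omega\sigma^T)$ preserves $F$, and there is a global minimizer on each side of the hyperplane. The starting point $Px$ is $\sigma$-invariant and each step of \eqref{eq:alg} has a unique solution. All iterates are therefore invariant, and they never leave the hyperplane.

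Let $V_+$, $V_-$ and $V_0$ be the optimal values under the restrictions $\tau_1\ge0$, $\tau_1\le0$ and $\tau_1=0$. They are attained and continuous on $\mathcal U$, so $V_\pm<V_0$ throughout a neighborhood of $x$. There, each open half-space contains a local minimum. By Theorem~\ref{thm:threshold}(c), at most one of the two is global for almost every dataset. \qed

\subsection{Proof of the Certificate}\label{app:certificate}

We prove Theorem~\ref{thm:certificate}. Put $\mathcal L=\{(\omega,\Omega):F(\omega,\Omega)\le F(Px,\Omega_0)\}$.

\paragraph{Localization.} Let $(\omega,\Omega)\in\mathcal L$, $H=\Omega-\Omega_0$ and $\zeta=\|H\|/b$. By \eqref{eq:foc}, Taylor's formula and Lemma~\ref{lem:coupling}(a),
\begin{align*}
F(\omega_0,\Omega)-F(\omega_0,\Omega_0)
&\ge\int_0^1(1-\tau)\tr\big[((\Omega_0+\tau H)^{-1}H)^2\big]\,\mathrm d\tau
\ge\frac dp\int_0^1\frac{(1-\tau)\zeta^2}{(1+\tau\zeta)^2}\,\mathrm d\tau\\
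&=\frac dp\big(\zeta-\log(1+\zeta)\big)\ge\frac dp\cdot\frac{\zeta^2}{2(1+\zeta)} .
\end{align*}
Put $h_0=\omega_0-Px$. Replacing $\omega_0$ by $Px$ changes the left side by $2y^THh_0-h_0^THh_0$. By Lemma~\ref{lem:coupling}(b), this is at most $3\beta^2b\zeta$ in absolute value. Lemma~\ref{lem:coupling}(c) and $\|\Omega\|\le b(1+\zeta)$ now give
\[
0\ge F(\omega,\Omega)-F(Px,\Omega_0)\ge\frac dp\cdot\frac{\zeta^2}{2(1+\zeta)}-\beta^2b(1+4\zeta).
\]
Since $(1+\zeta)(1+4\zeta)\le(1+\frac52\zeta)^2$, we obtain $\zeta\le\sqrt{2\eta}\,(a/b)(1+\frac52\zeta)$. As $\sqrt{2\eta}\le1/7$, this implies $\zeta\le2a/(9b)$, and so $\|H\|\le a/4$. Throughout $\mathcal L$, the spectrum of $\Omega$ thus lies in $[a',b']=[3a/4,\,5b/4]$. In particular $\mathcal L$ is compact, and a global minimizer exists.

\paragraph{Contraction.} Put $\beta'=\beta\sqrt{b'/a'}$. Let $\mathcal W$ be the set of $\omega$ such that $\|\omega-Px\|\le\beta'$ and $(\omega,\Omega)\in\mathcal L$ for some $\Omega$. It contains $Px$. For $\omega\in\mathcal W$, compactness shows that $\G(\omega)$ exists and that $(\omega,\G(\omega))\in\mathcal L$. The mean step does not increase $F$, so Lemma~\ref{lem:coupling}(c) shows that $\M\circ\G$ maps $\mathcal W$ into itself. The same lemma places the mean of every global minimizer in $\mathcal W$, and that mean is a fixed point of $\M\circ\G$.

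If $\|\omega-Px\|\le\beta'$, then Lemma~\ref{lem:coupling}(b) gives $|g^TH(x-\omega)|\le2\beta'\|g\|\|H\|$ for all $g\in\Kv$ and $H\in\KM$. We insert this in Lemma~\ref{lem:steps} and use Lemma~\ref{lem:coupling}(a). For $\omega,\omega'\in\mathcal W$ the outcome is
\begin{align}
\|\G(\omega)-\G(\omega')\|&\le L\|\omega-\omega'\|,\qquad L=4\beta'b'^2p/d,\label{eq:Glip}\\
\|\M(\G(\omega))-\M(\G(\omega'))\|&\le(2\beta'/a')\,\|\G(\omega)-\G(\omega')\| .\notag
\end{align}
The product of the two constants is $2\beta'L/a'=\frac{250}9\eta\le28\eta<1$. So the fixed point in $\mathcal W$ is unique, which proves uniqueness of the global minimizer and the bound on $\omega^{(t)}$.

We also have $2\beta'L\le28\eta a$. Thus \eqref{eq:Glip} gives $\|\Omega^{(t)}-\hat\Omega\|\le L(28\eta)^{t-1}\beta'\le(28\eta)^ta$. The derivation of \eqref{eq:Glip} applies equally to the pair $\omega_0,\hat\omega$, and gives $\|\Omega_0-\hat\Omega\|\le2\beta'L\le28\eta a$. \qed

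\subsection{Proof of Global Optimality for Gaussian Data}\label{app:gaussian}

From now on, $C$ denotes a constant depending only on $K$ and $\kappa$, which may change from line to line. The unpenalized problem is equivariant under scaling, so we may assume $I\preceq\Omega^*\preceq\kappa I$. Put $\varepsilon=x-\omega^*$, so that $y=(I-P)\varepsilon$. Both vectors have covariance at most $I$.

Let $S_\ell(r)=r_{(\ell)}r_{(\ell)}^T/n_\ell$. Let $W_\ell(\Omega)$ be the average of the $n_\ell$ principal $d_\ell\times d_\ell$ blocks of $\Omega^{-1}$ that run along axis $\ell$, and put $W_\ell^*=W_\ell(\Omega^*)=\mathbb E\,S_\ell(\varepsilon)$. For $H\in\KM$,
\begin{equation}\label{eq:score}
\tr\big[(rr^T-\Omega^{-1})H\big]=\sum_\ell n_\ell\tr\big[(S_\ell(r)-W_\ell(\Omega))H_\ell\big].
\end{equation}
We use two standard tail bounds.
\begin{enumerate}
\item[(T1)] If an $i\times j$ matrix has centered jointly Gaussian entries with covariance at most $I$, its norm exceeds $\sqrt i+\sqrt j+\sqrt{2t}$ with probability at most $e^{-t}$. For covariance $I$, see \citet[Theorem II.13]{ds}. The general case follows because reducing the covariance increases the probability of every symmetric convex set \citep{anderson}.
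\item[(T2)] If $z\in\R^j$ is centered Gaussian with covariance at most $I$, then $\big|\|z\|^2-\mathbb E\|z\|^2\big|$ exceeds $2\sqrt{jt}+2t$ with probability at most $2e^{-t}$ \citep[Lemma 1]{lm}.
\end{enumerate}

We need to bound the known-mean estimator in operator norm. A Frobenius bound combined with Lemma~\ref{lem:coupling}(a) would lose a factor $\sqrt p$, so we invert the moment equations directly.

\begin{lemma}\label{lem:inverse}
Let $\Omega\in\KM$ satisfy $\|\Omega-\Omega^*\|\le1/2$ and $\max_\ell\|W_\ell(\Omega)-W_\ell^*\|\le\delta$. Then $\|\Omega-\Omega^*\|\le C\delta$.
\end{lemma}

\begin{proof}
Put $H=\Omega-\Omega^*$. By \eqref{eq:monotone} and \eqref{eq:factors},
\[
\frac{\|H\|_F^2}{(\kappa+1/2)^2}\le\sum_\ell n_\ell\tr\big[(W_\ell^*-W_\ell(\Omega))H_\ell\big]\le\delta\sum_\ell n_\ell\sqrt{d_\ell}\,\|H_\ell\|_F\le\delta\sqrt{Kd}\,\|H\|_F .
\]
So $\|H\|_F\le C\delta\sqrt d$.

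Fix $\ell$, and choose the factors so that $H=H_\ell\oplus H_\nl$ with $H_\nl$ traceless. Then $d_\ell\|H_\nl\|_F^2\le\|H\|_F^2$. Also $H_\ell$ is an average of principal blocks of $H$, so $\|H_\ell\|\le1/2$. The spectra of $\Psi_\ell^*$ and $\Psi_\ell=\Psi_\ell^*+H_\ell$ therefore lie in $J=[\lambda_{\min}(\Psi_\ell^*)-\frac12,\lambda_{\max}(\Psi_\ell^*)+\frac12]$. For $\tau\in J$, the spectrum of $\tau I+\Psi_\nl^*$ lies in $[\frac12,\kappa+\frac12]$. Define
\[
f(\tau)=n_\ell^{-1}\tr(\tau I+\Psi_\nl^*)^{-1},\qquad \tilde f(\tau)=n_\ell^{-1}\tr(\tau I+\Psi_\nl)^{-1}.
\]
Diagonalizing shows that $W_\ell^*=f(\Psi_\ell^*)$ and $W_\ell(\Omega)=\tilde f(\Psi_\ell)$. At an eigenvalue of $\Psi_\ell$, both inverses have norm at most two, so there $|f-\tilde f|\le4\|H_\nl\|_F/\sqrt{n_\ell}\le C\delta$. It follows that $\|f(\Psi_\ell)-f(\Psi_\ell^*)\|\le C\delta$.

On $J$, we have $f'\le-(\kappa+\frac12)^{-2}$, and $f$ and its first three derivatives are bounded by $C$. Hence $f^{-1}$, minus a constant, extends to a function $\phi$ supported in $[-C,C]$ whose derivatives up to order three are bounded by $C$. Its Fourier transform then satisfies $\int|t\hat\phi(t)|\,\mathrm dt\le C$. For symmetric matrices, $\|e^{itA}-e^{itB}\|\le|t|\|A-B\|$, so Fourier inversion gives $\|\phi(A)-\phi(B)\|\le C\|A-B\|$. Taking $A=f(\Psi_\ell)$ and $B=f(\Psi_\ell^*)$ yields $\|H_\ell\|\le C\delta$.

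The traceless part of every factor of $H$ thus has norm at most $C\delta$. Since also $|\tr H|/d\le\|H\|_F/\sqrt d\le C\delta$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gaussian}]
Apply (T1) with $t=p$ to $P\varepsilon$ and to each $y_{(\ell)}P_\ell$, written in orthonormal bases for the ranges of the projectors. Apply (T2) with $t=4p$ to $\varepsilon_{(\ell)}^Tv$, for $v$ in a $1/4$-net of the unit sphere of size at most $9^{d_\ell}$. With probability at least $1-4Ke^{-p}$, for all $\ell$,
\[
\|P\varepsilon\|\le4\sqrt p,\qquad\|y_{(\ell)}P_\ell\|\le4\sqrt p,\qquad\|S_\ell(\varepsilon)-W_\ell^*\|\le\delta:=C\sqrt{p/n}.
\]

For $\tau\in[0,1]$, put $S_\ell^\tau=(1-\tau)W_\ell^*+\tau S_\ell(\varepsilon)$. If $n/p$ is large enough, then $S_\ell^\tau\succeq I/(2\kappa)$. The functions $-\log|\Omega|+\sum_\ell n_\ell\tr[S_\ell^\tau\Psi_\ell]$ on the positive definite part of $\KM$ are then strictly convex and uniformly coercive. Their minimizers $\Omega[\tau]$ form a continuous path from $\Omega^*$ to $\G(\omega^*)$, and $W_\ell(\Omega[\tau])=S_\ell^\tau$. By Lemma~\ref{lem:inverse}, the distance of $\Omega[\tau]$ from $\Omega^*$ is never in $(C\delta,1/2]$. If $n/p$ is large enough that $C\delta<1/2$, continuity gives $\|\G(\omega^*)-\Omega^*\|\le C\delta$.

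We now apply Theorem~\ref{thm:certificate} with $\omega_0=\omega^*$, $a=1/2$ and $b=\kappa+1/2$. Here $\beta\le4\sqrt p$, so $\eta\le Cp^2/d\le Cp/n$. This proves uniqueness and both convergence bounds. Finally, $\|\hat\Omega-\Omega^*\|\le14\eta+C\delta\le C\sqrt{p/n}$.
\end{proof}

\subsection{Proof of Unimodality under Sparsity}\label{app:sparse}

We prove Theorem~\ref{thm:sparse}, keeping the notation of the previous subsection. Every member of $\mathcal C$ has its spectrum in $[1,\kappa]$. Since $\mathcal C$ is compact, $\G$ is defined everywhere and $F$ has a global minimizer. We may assume that $\theta$ is below any fixed constant. Note that $s\ge1$, so $\lambda\le\theta$, and that $1\le\log d\le\theta\lambda^2n$.

For a vector or matrix $Z$, let $[Z]_k$ be the largest norm of a submatrix made of at most $k$ of its rows. Put $k_0=\lfloor n/\log d\rfloor$. For $\Omega\in\mathcal C$, put
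\[
w_\ell(\Omega)=(I-u_\nl u_\nl^T)\Psi_\nl u_\nl,\qquad w_\ell^*=w_\ell(\Omega^*).
\]
This is the vector $\nu_\ell$ in the decomposition \eqref{eq:parts} of $\Omega u\in\Kv$. Hence $\|w_\ell(\Omega)\|\le\kappa$ and $\|w_\ell(\Omega)-w_\ell^*\|\le\|(\Omega-\Omega^*)u\|$.

With probability at least $1-C/d$, the following hold for every $\ell$:
\begin{enumerate}
\item[(E1)] every entry of $S_\ell(\varepsilon)-W_\ell^*$ is at most $\lambda/2$ in absolute value;
\item[(E2)] $\|P\varepsilon\|\le4\sqrt p$ and $\|y_{(\ell)}P_\ell\|\le4\sqrt p$;
\item[(E3)] $[\varepsilon_{(\ell)}]_{k_0}\le C\sqrt{n_\ell}$;
\item[(E4)] $\|\varepsilon_{(\ell)}w_\ell^*\|_\infty\le C\sqrt{\log d}$.
\end{enumerate}
Indeed, (E1) follows from (T2) with $t=3\log d$ and polarization. We obtained (E2) above, and $e^{-p}\le1/d$. For (E3), apply (T1) with $t=2n$ to each set of $\min(k_0,d_\ell)$ rows; there are at most $d^{k_0}\le e^n$ of them. Lastly, (E4) bounds at most $d$ Gaussian variables of variance at most $\kappa^2$. The rest of the proof is deterministic.

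\paragraph{Step 1: residuals after a mean step.} Let $\Omega\in\mathcal C$, $\omega=\M(\Omega)$ and $r=x-\omega$. Lemma~\ref{lem:coupling}(c) and (E2) give
\begin{equation}\label{eq:crude}
\|\omega-Px\|+\|\omega-\omega^*\|+\|r_{(\ell)}P_\ell\|\le C\sqrt p .
\end{equation}
Put $q_\ell=r_{(\ell)}u_\nl$, and let $\nu_\ell$ come from the decomposition \eqref{eq:parts} of $\omega-\omega^*$. Then
\begin{equation}\label{eq:resid}
r_{(\ell)}=q_\ell u_\nl^T+\varepsilon_{(\ell)}(I-u_\nl u_\nl^T)-u_\ell\nu_\ell^T .
\end{equation}
The normal equations include $(\Omega r)_{(\ell)}u_\nl=0$. With $w=w_\ell(\Omega)$, this reads
\[
Bq_\ell=-\varepsilon_{(\ell)}w+u_\ell\,\nu_\ell^Tw,\qquad B=\Psi_\ell+(u_\nl^T\Psi_\nl u_\nl)I .
\]

Call $A_{ii}-\sum_{j\ne i}|A_{ij}|$ the \emph{slack} of row $i$ of a matrix $A$. The slacks of $\Omega$ are the sums of a slack of $\Psi_\ell$ and a slack of $\Psi_\nl$. By Gershgorin's theorem, $u_\nl^T\Psi_\nl u_\nl$ is at least the smallest slack of $\Psi_\nl$. So every slack of $B$ is at least one, and therefore the absolute row sums of $B^{-1}$ are at most one \citep{varah}. By symmetry, so are its absolute column sums. The absolute values of its entries are thus dominated by a doubly stochastic matrix, which is an average of permutation matrices. It follows that $B^{-1}$ does not increase the vector norm $[\cdot]_k$.

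Split $w=w_\ell^*+(w-w_\ell^*)$ and use (E3), (E4) and \eqref{eq:crude}. Since
\begin{equation}\label{eq:flat}
p\,[u_\ell]_k^2\le kp/d_\ell\le Kn_\ell k/n,
\end{equation}
we obtain, for every $k\le k_0$,
\begin{equation}\label{eq:q}
[q_\ell]_k^2\le Cn_\ell\Big(\frac{k\log d}n+\|(\Omega-\Omega^*)u\|^2\Big).
\end{equation}
Inserting the case $k=k_0$ in \eqref{eq:resid} gives
\begin{equation}\label{eq:rows}
[r_{(\ell)}]_{k_0}^2\le Cn_\ell .
\end{equation}

\paragraph{Step 2: the next graph is sparse.} Keep $\omega$ and $r$ from Step 1, and let $\Omega'=\G(\omega)$. We bound its support through the optimality conditions, as \citet{bc} do for lasso regression. Moving a nonzero off-diagonal pair of entries of $\Psi_\ell'$ toward zero keeps $\Omega'$ in $\mathcal C$. By \eqref{eq:foc} and \eqref{eq:score}, every edge $ij$ of $\Psi_\ell'$ therefore has $|(W_\ell(\Omega')-S_\ell(r))_{ij}|\ge\lambda$. By (E1), it has $|E_{ij}|\ge\lambda/2$, where
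\[
E=W_\ell(\Omega')-S_\ell(r)+S_\ell(\varepsilon)-W_\ell^* .
\]
By (E3) and \eqref{eq:rows}, every principal submatrix of $E$ of order at most $k_0$ has norm at most some constant $C_0=C_0(K,\kappa)$. So any set of at most $k_0-1$ neighbors of a vertex has size at most $4C_0^2/\lambda^2$. Now $n/\log d\ge1/(\theta\lambda^2)$, so $k_0-1>4C_0^2/\lambda^2$ for small $\theta$. Hence every degree is at most $4C_0^2/\lambda^2$.

From here on, fix $k=\lceil8C_0^2/\lambda^2\rceil+1$. For small $\theta$ we have $k\le k_0$ and $k\log d/n\le C\theta$.

\paragraph{Step 3: the next graph is accurate.} This step adapts the usual argument for the graphical lasso \citep{rothman}. Put $H=\Omega'-\Omega^*$. By \eqref{eq:foc} and \eqref{eq:monotone},
\[
\kappa^{-2}\|H\|_F^2\le\tr\big[((\Omega^*)^{-1}-\varepsilon\varepsilon^T)H\big]+\big(\varepsilon^TH\varepsilon-r^THr\big)+\big(\rho(\Omega^*)-\rho(\Omega')\big).
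\]
By (E1), \eqref{eq:score} and \eqref{eq:factors}, the first term is at most $\frac\lambda2\|H\|_{1,od}+\frac\lambda2\sqrt{Kd}\,\|H\|_F$. Both $\varepsilon$ and $r$ differ from $y$ by an element of $\Kv$ of norm at most $C\sqrt p$. So by Lemma~\ref{lem:coupling}(b), the second term is at most $Cp\le Cd\lambda^2$. Splitting $H$ along the support of $\Omega^*$ bounds the third term by $2\lambda\sqrt{sd}\,\|H\|_F-\lambda\|H\|_{1,od}$. Altogether,
\[
\kappa^{-2}\|H\|_F^2+\tfrac\lambda2\|H\|_{1,od}\le C\lambda\sqrt{sd}\,\|H\|_F+Cd\lambda^2 .
\]
Consequently
\begin{equation}\label{eq:accuracy}
\|H\|_F^2\le Csd\lambda^2,\qquad \sum_{i,j}|H_{ij}|\le\|H\|_{1,od}+\sqrt d\,\|H\|_F\le Csd\lambda .
\end{equation}
Each absolute row sum of $H$ is at most $2\kappa$, so
\begin{equation}\label{eq:Hu}
\|Hu\|^2\le\frac{2\kappa}d\sum_{i,j}|H_{ij}|\le Cs\lambda\le C\theta .
\end{equation}

\paragraph{Step 4: contraction.} Let $\mathcal C'=\G(\M(\mathcal C))\subseteq\mathcal C$, which $\G\circ\M$ maps into itself. Take $\Omega\in\mathcal C'$ and $r=x-\M(\Omega)$. Then \eqref{eq:q} and \eqref{eq:Hu} give $[q_\ell]_k^2\le Cn_\ell\theta$.

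Let $H$ be the difference of any two members of $\mathcal C'$, with factors as in \eqref{eq:factors}. By Step 2, each row of $H_\ell$ has at most $k$ nonzero entries, so $\|H_\ell v\|\le\|H_\ell\|_F[v]_k$ for every $v$. Let $g\in\Kv$ have components $\mu_\ell',\nu_\ell'$ in \eqref{eq:parts}. By \eqref{eq:bilinear}, \eqref{eq:crude}, \eqref{eq:flat} and \eqref{eq:factors},
\begin{align*}
|g^THr|&=\Big|\sum_\ell\big(\mu_\ell'^TH_\ell q_\ell+u_\ell^TH_\ell\,r_{(\ell)}P_\ell\,\nu_\ell'\big)\Big|\\
&\le\|g\|\sum_\ell\|H_\ell\|_F\big([q_\ell]_k+C\sqrt p\,[u_\ell]_k\big)\le C\sqrt\theta\,\|g\|\,\|H\|_F .
\end{align*}
For $\Omega,\Omega'\in\mathcal C'$, the two parts of Lemma~\ref{lem:steps} now give
\begin{align*}
\|\M(\Omega)-\M(\Omega')\|&\le C\sqrt\theta\,\|\Omega-\Omega'\|_F,\\
\|\G(\M(\Omega))-\G(\M(\Omega'))\|_F&\le C\sqrt\theta\,\|\M(\Omega)-\M(\Omega')\| .
\end{align*}
So $\G\circ\M$ contracts $\mathcal C'$ by a factor $C\theta<1$.

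The precision matrix of every stationary point is a fixed point of $\G\circ\M$ and lies in $\mathcal C'$. The global minimizer is stationary, so it is the only stationary point. For any $\omega^{(0)}$ we have $\Omega^{(1)}\in\mathcal C$, and hence $\Omega^{(t)}\in\mathcal C'$ for $t\ge2$. This gives the stated rate, and $\omega^{(t)}\to\hat\omega$ by the first inequality above. The error bound is \eqref{eq:accuracy}, applied to $\hat\Omega=\G(\M(\hat\Omega))$. \qed

\end{document}
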